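# Conditional Rate-Distortion under Arbitrary Difference Distortion Measures: Worst-Case Second-Order Terms for Gaussian and Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length lossy compression of a vector in $\mathbb R^n$ with side information at both terminals. The distortion is an arbitrary Borel function of the error vector, and need not be convex or a sum over coordinates. We bound the number of additional nats needed to lower the excess-distortion probability from $\epsilon'$ to $\epsilon$.

If the source is a function of the side information plus an independent nondegenerate Gaussian vector, this number is at most $\sqrt{n/2}\,(Q^{-1}(\epsilon)-Q^{-1}(\epsilon'))+o(\sqrt n)$, uniformly over all such distortion measures. The dispersion $1/2$ found by Le, Tan and Motani for squared error is therefore the largest possible.

If the source and side information have a jointly log-concave density, the number is $O(n^{2/3})$, with a constant depending only on $\epsilon$ and $\epsilon'$. This needs no independence or stationarity, and the dimension of the side information does not enter. The proof uses the recent slicing and Kannan–Lovász–Simonovits theorems. The exponent $2/3$ is attained by a Gaussian vector conditioned on a polytope, under a suitable norm.

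## I. Introduction

For a memoryless source and a single-letter distortion measure, under regularity conditions, the smallest code with excess-distortion probability $\epsilon$ has size $M^*$ given by

$$
\log M^*=nR+\sqrt{nV}\,Q^{-1}(\epsilon)+o(\sqrt n).\tag{1}
$$

Here $R$ is the rate-distortion function and $V$ is the dispersion [2], [3]. Le, Tan and Motani [1] studied (1) with side information at both terminals. For Gaussian variables and squared error they found $V=1/2$, however informative the side information is. They asked how far this insensitivity extends, in particular beyond Gaussian models.

This paper asks how much of the second-order behavior is forced by the source alone. We allow any function of the error vector as the distortion. Examples are the peak error in a transform domain, the spectral norm of an error image, and several constraints imposed together. In general there is then no single-letter formula for either term of (1). One can still ask how many nats it costs to make an unreliable code reliable. We determine the worst case of this cost, with its exact leading constant for Gaussian sources and its exact order for log-concave sources.

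### A. Related Works

The dispersion of Gaussian sources with memory under squared error was found by Tian and Kostina [4] and by Taşçı and Kostina [5]. Their water-filling formulas never exceed $1/2$. The general theorem of [5] requires independent components and an additive distortion measure. Information-spectrum formulas [6] allow arbitrary sources and distortion measures, but do not say whether the spectrum concentrates.

For a log-concave density $f$ on $\mathbb R^n$, the information content $-\log f(X)$ concentrates at scale $\sqrt n$ [8], [9]. Kostina [10] used this to obtain a second-order term of order $\sqrt n$ for a class of log-concave processes under squared error at low distortion. Marsiglietti and Kostina [11] bounded the first-order gap to the Shannon lower bound. We know of no earlier second-order bound that is uniform over difference distortion measures.

Our method is a blowing-up argument in the spirit of [12] and [13]. We enlarge the set on which a code succeeds by taking translates of it, which leaves the distortion level unchanged.

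### B. Main Contributions

- For a source with Gaussian innovation given the side information, no difference distortion measure has a larger second-order cost than squared error has for a white innovation (Theorem 1).
- For a jointly log-concave source and side information, the cost is $O(n^{2/3})$ for fixed error probabilities (Theorem 2). This gives a one-shot coding theorem with a strong converse (Corollary 1).
- The order $n^{2/3}$ cannot be improved, even for norms and without side information (Theorem 3).

### C. Paper Outline

Section II formulates the problem, and Section III gives two non-asymptotic bounds. Sections IV and V treat Gaussian and log-concave sources. The longer proofs are in Section VII.

## II. Problem Formulation and Definitions

The source $X$ takes values in $\mathbb R^n$ and the side information $S$ in a standard Borel space $\mathcal S$. The conditional law $\mu_s$ of $X$ given $S=s$ is assumed to have a density. The distortion between $x$ and $y$ is $d(x-y)$, where $d:\mathbb R^n\to[0,\infty]$ is Borel and does not depend on $S$. Given a level $D$, put

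$$
K=\{u:d(u)\le D\}.
$$

Throughout, $K$ has positive Lebesgue measure. Otherwise every code fails almost surely.

**Definition 1.** An $(M,D,\epsilon)$-code consists of measurable maps $y_1,\dots,y_M:\mathcal S\to\mathbb R^n$ such that

$$
\Pr\Big[X\notin\bigcup_{i\le M}\big(y_i(S)+K\big)\Big]\le\epsilon .
$$

The encoder sends an index $i$ minimizing $d(X-y_i(S))$, and the decoder outputs $y_i(S)$. The least possible $M$ is denoted by $M^*(D,\epsilon)$.

The rational translates of $K$ cover almost all of $\mathbb R^n$, so $M^*(D,\epsilon)$ is finite for $\epsilon>0$.

**Definition 2.** For $\epsilon,\epsilon'\in(0,1)$, the *reliability cost* is

$$
\Gamma(\epsilon,\epsilon')=\log M^*(D,\epsilon)-\log M^*(D,\epsilon').
$$

Under (1), it equals $\sqrt{nV}(Q^{-1}(\epsilon)-Q^{-1}(\epsilon'))+o(\sqrt n)$.

**Definition 3.** The conditional rate-distortion function with an almost-sure constraint (compare [7]) is

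$$
R_\infty(D)=\inf\{I(X;Y|S):\ d(X-Y)\le D\text{ almost surely}\}.
$$

Logarithms are natural. We write $\gamma$ for the standard Gaussian measure, $N$ for a vector with law $\gamma$ independent of everything else, and $\phi_\eta$ for the density of $\eta N$. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$. Differential entropy is $h(\cdot)$. For $A\subset\mathbb R^n$, let $A^r=\{x:\operatorname{dist}(x,A)\le r\}$, with Euclidean distance. For $B\subset\mathbb R^n\times\mathcal S$, let $B_s$ be its section at $s$. The letters $c,C$ denote positive universal constants that may change from line to line.

## III. Non-Asymptotic Bounds

The first bound is the usual greedy covering argument.

**Lemma 1.** Let $\epsilon\in(0,1)$ and $\beta>0$. Suppose that every measurable $B$ with $\Pr[(X,S)\in B]>\epsilon$ satisfies

$$
\mathbb E\Big[\sup_y\mu_S\big(B_S\cap(y+K)\big)\Big]\ge\beta .
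$$

Then $M^*(D,\epsilon)\le2/\beta$.

*Proof.* Since $\mu_s$ has a density, $\mu_s(B_s\cap(y+K))$ is continuous in $y$. Let $y(s)$ be the first rational point, in a fixed enumeration, that attains at least half of the supremum. This map is measurable and covers probability at least $\beta/2$ from $B$. Apply this repeatedly, with $B$ the set not yet covered, until $B$ has probability at most $\epsilon$. There are at most $2/\beta$ steps. ∎

The second bound compares Euclidean enlargement with translation. Define the *local density* of a Borel set $A$ at scale $\eta$ by

$$
u_A(x)=\Pr[x+\eta N\in A].
$$

**Lemma 2.** Let $\eta,L,r>0$ and $A_*=\{x\in A:u_A(x)\ge e^{-L}\}$. For every probability measure $\mu$ and Borel set $B\subset\mathbb R^n$,

$$
\sup_v\mu\big(B\cap(A+v)\big)\ \ge\ \exp\Big\{-\Big(\sqrt L+\frac r{\sqrt2\,\eta}\Big)^2\Big\}\ \sup_v\mu\big(B\cap(A_*^r+v)\big).
$$

*Proof.* For conjugate exponents $p,q$, Hölder's inequality applied to the Gaussian likelihood ratio gives the standard Harnack inequality

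$$
u_A(x)\le u_A(x')^{1/p}\exp\{(q-1)|x-x'|^2/(2\eta^2)\}.
$$

Hence $\log(1/u_A)\le pL+qr^2/(2\eta^2)$ on $A_*^r$. The minimum over $p$ is $(\sqrt L+r/(\sqrt2\eta))^2$. Now use

$$
\mathbb E\,\mu\big(B\cap(A+v-\eta N)\big)=\int_Bu_A(x-v)\,\mu(dx).\qquad∎
$$

We will take $A$ to be the set on which an unreliable code succeeds. Two things must then be shown: $A$ has large local density at most of its points, and $A$ comes close to every set $B$ of non-negligible probability.

## IV. Gaussian Source with Arbitrary Side Information

In this section $X=m(S)+W$, where $m$ is measurable and $W$ is a Gaussian vector with nonsingular covariance, independent of $S$. This includes every nondegenerate jointly Gaussian pair, with any memory.

**Theorem 1.** Let $0<\epsilon<\epsilon'<1$. For every such source and all $d$ and $D$,

$$
\Gamma(\epsilon,\epsilon')\le\sqrt{\frac n2}\,\big(Q^{-1}(\epsilon)-Q^{-1}(\epsilon')\big)+o(\sqrt n),\tag{2}
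$$

where the remainder depends only on $n$, $\epsilon$ and $\epsilon'$.

The proof, in Section VII-B, shows that an enlargement by distance $r$ costs at most $r\sqrt n+o(\sqrt n)$ nats. The Gaussian isoperimetric inequality would then give (2) with $\sqrt n$ in place of $\sqrt{n/2}$. Its extremal sets are half-spaces, however, and these are cheap to enlarge by translation. The next lemma shows that isoperimetry improves by a factor $\sqrt2$ once translations no longer help.

**Lemma 3.** Fix $a\in\mathbb R$ and $r>0$. Let $g_n:\mathbb R^n\to[0,r]$ be 1-Lipschitz functions such that

$$
\tau_n:=\sup_v\mathbb E\big(g_n(N)-g_n(N+v)\big)_+\to0,\qquad\liminf_n\gamma(g_n=0)\ge\Phi(a).
$$

Then $\liminf_n\gamma(g_n<r)\ge\Phi(a+\sqrt2\,r)$.

### A. Remarks concerning Theorem 1

1. Equality holds in (2) for white $W$ with variance $\sigma^2$, $d(u)=|u|^2/n$ and fixed $D\in(0,\sigma^2)$, by [1, Theorem 2]. So the bound is sharp for every pair $\epsilon<\epsilon'$.
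2. Whenever (1) holds for sources of this form and difference distortion measures, $V\le1/2$.
3. Taking $K=A$ gives a geometric statement. For fixed $a<b$ and any Borel set with $\gamma(A)\ge\Phi(a)$, some $\exp\{(b-a)\sqrt{n/2}+o(\sqrt n)\}$ translates of $A$ cover Gaussian measure $\Phi(b)$.

## V. Jointly Log-Concave Source and Side Information

In this section $(X,S)$ has a log-concave density on $\mathbb R^n\times\mathbb R^m$, with $m\ge0$ arbitrary. For example, $X$ may be uniform on a convex body or follow a Gibbs law with a convex Hamiltonian, and $S$ may be a linear measurement of $X$ in independent log-concave noise. Put

$$
\omega(k)=(nk)^{2/3}+k .
$$

**Theorem 2.** There is a universal constant $C$ such that, for every such pair, all $d$ and $D$, and all $\epsilon,\epsilon'\in(0,1)$,

$$
\Gamma(\epsilon,\epsilon')\le C\,\omega\Big(\log\frac8{\epsilon(1-\epsilon')}\Big).
$$

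**Corollary 1.** Under the same assumptions,

$$
\big|\log M^*(D,\epsilon)-R_\infty(D)\big|\le C\,\omega\Big(\log\frac8{\epsilon(1-\epsilon)}\Big).
$$

**Theorem 3.** Let $0<\epsilon<\epsilon'<1$. There is $\kappa=\kappa(\epsilon,\epsilon')>0$ with the following property. For all large $n$ there are a symmetric polytope $T\subset\mathbb R^n$ and a norm $d$ such that, for $X\sim\gamma(\cdot\,|\,T)$ without side information,

$$
M^*(1,\epsilon')=1\qquad\text{and}\qquad\log M^*(1,\epsilon)\ge\kappa\,n^{2/3}.
$$

Theorem 2 rests on two lemmas. The first controls local densities.

**Lemma 4.** If $X\in\mathbb R^n$ is log-concave with identity covariance, then $h(X+\eta N)-h(X)\le Cn\eta$ for all $\eta>0$.

The second transfers a code from one value of the side information to another.

**Lemma 5.** Let $k\ge1$. Let $G$ be a log-concave function on $\mathbb R^n\times[0,1]$ such that $G(\cdot,0)$ and $G(\cdot,1)$ are the densities of probability measures $P_0$ and $P_1$, and $\int G(x,\tfrac12)\,dx\le e^k$. If $P_0(A)\ge e^{-k}$ and $P_1(B)\ge e^{-k}$, then

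$$
\sup_vP_1\big(B\cap(A+v)\big)\ge e^{-C_1\omega(k)},
$$

where $C_1$ is universal.

These results are proved in Sections VII-C to VII-G.

### A. Remarks concerning Theorems 2 and 3

1. The exponent comes from balancing two costs. Smoothing at scale $\eta$ costs about $n\eta$ nats, and moving a bounded distance then costs about $\eta^{-2}$.
2. Corollary 1 is a strong converse. Along any sequence of such problems, a code whose log-size is below $R_\infty(D)$ by much more than $n^{2/3}$ fails with probability tending to one.
3. Log-concavity of each $\mu_s$ is not enough. If $S$ is a fair bit and $\mu_s=\mathcal N(0,4^sI)$, then $\Gamma(1/4,3/4)$ grows linearly in $n$ for $d(u)=|u|^2/n$ and $D=1/2$.
4. The norm in Theorem 3 is built for the source and depends on $n$. The theorem does not exclude a smaller cost for particular distortion measures.
5. The Kannan–Lovász–Simonovits (KLS) theorem is used only in Step 2 of Lemma 5. Klartag's earlier bound [17] in its place gives Theorem 2 with an extra factor $\log^{1/3}(n+1)$. Theorems 1 and 3 use neither result.

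## VI. Conclusion

For Gaussian innovations, the dispersion $1/2$ of [1] is the maximum over all difference distortion measures. For jointly log-concave pairs, a strong converse holds under every such measure, and the worst-case second-order term has order $n^{2/3}$. We have not determined the best dependence on the error probabilities in Theorem 2.

## VII. Appendix

### A. Proof of Lemma 3

We use the Wiener chaos decomposition, the product formula and hypercontractivity [21, Chapter 2]. Step 2 is a limiting form of the regularity lemma of De and Servedio [20]. Step 3 adapts the integration by parts of Nualart and Ortiz-Latorre [22].

Pass to a subsequence along which $\gamma(g_n<r)$ tends to its lower limit, and fix a nonprincipal ultrafilter on it. All limits below are along this ultrafilter. We drop the index $n$.

*Step 1: no single direction matters.* For a unit vector $\theta$, let $E_\theta g$ be the Gaussian average of $g$ over the coordinate along $\theta$. Resample that coordinate of $N$ to obtain $N'=N+t\theta$. Given $N$, the variable $t$ has density at most 1, and $\mathbb Et^2=2$. By exchangeability, for every $H>0$,

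$$
\mathbb E|g(N)-g(N')|=2\,\mathbb E\big(g(N)-g(N')\big)_+\le4H\tau_n+4r/H^2 .
$$

Since $g$ is bounded,

$$
\sup_\theta\|g-E_\theta g\|_{L^2(\gamma)}\to0.\tag{3}
$$

*Step 2: decomposition.* Let $\mathcal H_q$ be the Hilbert space of $L^2$-bounded sequences in the $q$th Wiener chaos, with inner product $\lim\mathbb E[\xi\xi']$, modulo null sequences. For $q\ge1$, call $\xi\in\mathcal H_q$ *primitive* if it is orthogonal to every product $\alpha\beta$ with $\alpha\in\mathcal H_j$, $\beta\in\mathcal H_{q-j}$ and $0<j<q$. All of $\mathcal H_1$ is primitive.

Write a primitive element as a multiple Wiener integral $\xi=I_q(T)$, with $T$ a symmetric tensor. We have

$$
\mathbb E[I_q(T)I_j(T_1)I_{q-j}(T_2)]=q!\,\langle T,T_1\otimes T_2\rangle .
$$

So for $0<j<q$, the operator norm of $T$, viewed as an $n^j\times n^{q-j}$ matrix, tends to zero.

Let $\xi'=I_p(T')\in\mathcal H_p$ with $1\le p\le q$. The product formula writes $\langle\nabla\xi',\nabla\xi\rangle$ as a fixed linear combination of multiple integrals of the contractions $T'\otimes_jT$, for $1\le j\le p$. The norm of each contraction is at most $\|T'\|$ times the corresponding operator norm of $T$. Only the constant term $j=p=q$ can therefore survive. Consequently, orthonormal primitive elements $\xi_1,\dots,\xi_\ell$ of degrees $q_1,\dots,q_\ell$ satisfy

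$$
\langle\nabla\xi_i,\nabla\xi_j\rangle\to q_i\,1\{i=j\}\quad\text{in }L^2.\tag{4}
$$

We claim that every $L^2$-bounded sequence of polynomials of degree at most $q$ can be approximated arbitrarily well, in the limiting $L^2$ norm, by a fixed polynomial in finitely many primitive elements, of degree at most $q$ in $x$.

The claim follows by induction on $q$. An element of $\mathcal H_q$ is a primitive element plus a limit of linear combinations of top-degree parts of products $\alpha\beta$. Each such part differs from $\alpha\beta$ by a bounded sequence of lower degree. The induction hypothesis applies to this difference and to both factors. By hypercontractivity the approximations of the factors also hold in $L^4$, so their product approximates $\alpha\beta$ in $L^2$.

Since $\mathbb E|\nabla g|^2\le1$, the part of $g$ of degree above $q$ has squared norm at most $1/q$. Hence, for any small $\delta>0$, there are primitive elements $\xi=(\xi_1,\dots,\xi_\ell)$ and a polynomial $p$ with

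$$
\lim\mathbb E\big(g-p(\xi)\big)^2\le\delta^3.\tag{5}
$$

By Gram–Schmidt within each degree, we may take the $\xi_j$ orthonormal.

*Step 3: the limit is $2^{-1/2}$-Lipschitz.* Let $(\bar g,\Xi)$ have the limiting joint law of $(g,\xi)$. For a vector field $U$, write $\nabla^*U(x)=\langle x,U(x)\rangle-\operatorname{div}U(x)$. Given $\psi\in C_c^\infty(\mathbb R^\ell;\mathbb R^\ell)$, put

$$
U_j=q_j^{-1}\psi_j(\xi)\nabla\xi_j,\qquad U=\sum_jU_j .
$$

From $\nabla^*\nabla\xi_j=q_j\xi_j$ and (4), we get $\nabla^*U-(\nabla^*\psi)(\xi)\to0$ in $L^2$. Since $\mathbb E\nabla^*U=0$, it follows that $\mathbb E\nabla^*\psi(\Xi)=0$ for every $\psi$. Thus $\Xi$ is standard Gaussian.

If $q_j=1$, then $U_j$ is everywhere parallel to one unit vector $\theta$. In that case $E_\theta\nabla^*U_j=0$ and $\nabla^*U_j$ is bounded in $L^2$. So $\mathbb E[g\,\nabla^*U_j]\to0$ by (3).

For the other indices, integrate by parts and use $|\nabla g|\le1$ and (4):

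$$
\mathbb E[\bar g\,\nabla^*\psi(\Xi)]\le\lim\mathbb E\Big|\sum_{q_j\ge2}U_j\Big|=\mathbb E\Big(\sum_{q_j\ge2}\frac{\psi_j(\Xi)^2}{q_j}\Big)^{1/2}\le\frac{\mathbb E|\psi(\Xi)|}{\sqrt2}.
$$

This says that $F(z)=\mathbb E[\bar g\,|\,\Xi=z]$ has distributional gradient bounded by $2^{-1/2}$. So $F$ has a $2^{-1/2}$-Lipschitz version.

*Step 4: conclusion.* By (5) and the minimizing property of conditional expectation, $\mathbb E(\bar g-F(\Xi))^2\le\delta^3$. Hence $|\bar g-F(\Xi)|\le\delta$ with probability at least $1-\delta$. Weak convergence gives $\Pr[\bar g=0]\ge\Phi(a)$, so $\Pr[F(\Xi)\le\delta]\ge\Phi(a)-\delta$. The Gaussian isoperimetric inequality [27] now yields

$$
\lim\gamma(g<r)\ge\Pr[\bar g<r]\ge\Phi\Big(\Phi^{-1}\big(\Phi(a)-\delta\big)+\sqrt2\,(r-3\delta)\Big)-\delta .
$$

Let $\delta\to0$. ∎

### B. Proof of Theorem 1

Every $\mu_s$ is a translate of the law of $W$, so $M^*$ equals the minimum code size for $W$ without side information. An affine change of variables only replaces $K$ by another Borel set. We may therefore assume $X\sim\gamma$.

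Let $a=Q^{-1}(\epsilon')$ and $b=Q^{-1}(\epsilon)$, and fix $r>(b-a)/\sqrt2$. We show that any sequences of Borel sets $A,B\subset\mathbb R^n$ with $\gamma(A)\ge\Phi(a)$ and $\gamma(B)\ge1-\Phi(b)$ satisfy

$$
\sup_v\gamma\big(B\cap(A+v)\big)\ge e^{-r\sqrt n-o(\sqrt n)}.\tag{6}
$$

The sequences are arbitrary, so the remainder is uniform. Take $A$ to be the success set of an optimal code for $\epsilon'$. It is a union of $M^*(D,\epsilon')$ translates of $K$. Lemma 1 then gives $\Gamma\le r\sqrt n+o(\sqrt n)$, and letting $r$ decrease to $(b-a)/\sqrt2$ proves (2).

*Step 1: local density.* Set $\eta^2=2r/\sqrt n$ and $L=n\eta^2/8+n^{1/3}$, and define $A_*$ as in Lemma 2. We claim that $\gamma(A\setminus A_*)\to0$.

Choose $\rho\in(0,1)$ with $(1-\rho^2)/\rho=\eta^2$, so that $1-\rho=\eta^2/2+O(1/n)$. The density of $\rho x+\sqrt{1-\rho^2}\,N$ at $y$ is

$$
p(x,y)=\rho^{-n/2}\,\phi_\eta(x-y)\exp\Big\{-\frac{|y|^2-\rho|x|^2}{2(1+\rho)}\Big\}.
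$$

Consider a shell $\{j\le|x|^2<j+1\}$, where $j$ is an integer with $|j-n|\le n^{3/4}$. For $x,y$ in this shell, $|y|^2-\rho|x|^2\ge(1-\rho)j-1$. Therefore

$$
p(x,y)\le\phi_\eta(x-y)\exp\{n\eta^2/8+O(n^{1/4})\}.
$$

Let $E$ be the part of $A\setminus A_*$ in the shell. The operator with kernel $p$ multiplies the $q$th chaos by $\rho^q\ge0$, so

$$
\gamma(E)^2\le\int_E\int_Ep(x,y)\,dy\,\gamma(dx)\le\gamma(E)\exp\{n\eta^2/8+O(n^{1/4})-L\}.
$$

Thus $\gamma(E)\le\exp(-n^{1/3}/2)$ for large $n$. There are $O(n^{3/4})$ such shells, and their total measure tends to one. This proves the claim.

*Step 2: cheap translations.* Start with $g=\min\{\operatorname{dist}(\cdot,A_*),r\}$. While some $v$ satisfies $\mathbb E(g(N)-g(N+v))_+>n^{-1/4}$, replace $g$ by $\min\{g,g(\cdot+v)\}$. Each replacement lowers $\mathbb Eg(N)$ by more than $n^{-1/4}$, so there are at most $rn^{1/4}$ of them.

The final $g$ satisfies the hypotheses of Lemma 3. Since $a+\sqrt2r>b$, the measure $\gamma(B\cap\{g<r\})$ is bounded away from zero for large $n$. The set $\{g<r\}$ is covered by at most $2^{rn^{1/4}}$ translates of $A_*^r$. Hence

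$$
\sup_v\gamma\big(B\cap(A_*^r+v)\big)\ge e^{-o(\sqrt n)}.
$$

Both $L$ and $r^2/(2\eta^2)$ equal $r\sqrt n/4+o(\sqrt n)$, so Lemma 2 gives (6). ∎

### C. Results quoted for log-concave measures

**(F1) Prékopa–Leindler.** If nonnegative measurable functions satisfy $f((1-\theta)x+\theta y)\ge f_0(x)^{1-\theta}f_1(y)^\theta$ for all $x,y$, then $\int f\ge(\int f_0)^{1-\theta}(\int f_1)^\theta$. In particular, marginals of log-concave functions are log-concave.

**(F2) Slicing theorem [16].** There is a universal $C_0\ge1$ such that every log-concave density on $\mathbb R^\ell$ with covariance at least $I$ is bounded by $C_0^\ell$. We fix $c_0$ by $\sqrt{2\pi ec_0}=1/(4C_0)$.

**(F3) KLS theorem [14], [15].** Every log-concave probability measure $P$ with identity covariance satisfies $\operatorname{var}_P(g)\le C\int|\nabla g|^2dP$ for locally Lipschitz $g$. (A concurrent proof by Song and Zhang is cited in [15].) By [25], it follows that $P(E)\ge1/2$ implies $P(\operatorname{dist}(\cdot,E)>t)\le Ce^{-ct}$.

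**(F4) Concentration of information [9].** If $X\in\mathbb R^n$ has a log-concave density $f$, then for $k\ge1$,

$$
\Pr\big[|\log f(X)+h(X)|>C(\sqrt{nk}+k)\big]\le e^{-k}/4 .
$$

**(F5) Displacement interpolation [24].** Let $(X_0,X_1)$ be the optimal coupling, for the quadratic Wasserstein distance $W_2$, of densities $p_0,p_1$ with finite second moments. Then $X_\theta=(1-\theta)X_0+\theta X_1$ has a density $p_\theta$, and $p_\theta(X_\theta)\le p_0(X_0)^{1-\theta}p_1(X_1)^\theta$ almost surely.

### D. Proof of Lemma 4

Let $Z=X+\eta N$ have density $e^{-V}$. Then $V$ is smooth and $0\preceq\nabla^2V\preceq\eta^{-2}I$. Let $J=\mathbb E|\nabla V(Z)|^2$. De Bruijn's identity gives $\frac{d}{d\eta}h(Z)=\eta J$, and $h(Z)\to h(X)$ as $\eta\to0$. It therefore suffices to prove $J\le Cn/\eta$. Since $J\le n/\eta^2$, we may assume $\eta<1/2$.

Let $Z'$ be an independent copy of $Z$, and put

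$$
Z_\theta=(1-\theta)Z+\theta Z',\qquad\varphi(\theta)=\mathbb EV(Z_\theta).
$$

The function $\varphi$ is convex and symmetric about $1/2$. Integration by parts gives $\varphi'(0)=-n$. Thus $-n\le\varphi'\le0$ on $[0,1/2]$, and we can fix $\theta\in(0,\eta)$ with $\varphi''(\theta)\le n/\eta$.

As in Cover and Zhang [23], $h(Z_\theta)\le\varphi(\theta)\le\varphi(0)=h(Z)$. Therefore

$$
I(Z';Z_\theta)=h(Z_\theta)-h\big((1-\theta)Z\big)\le-n\log(1-\theta)\le2n\eta .
$$

Let $\Sigma(z)$ be the covariance of $Z'$ given $Z_\theta=z$, and let $\ell(z)$ be the number of its eigenvalues below $c_0$. Project onto the span of the corresponding eigenvectors. The projected conditional law has entropy at most $\ell(z)\log\sqrt{2\pi ec_0}$. The projected unconditional law has density at most $C_0^{\ell(z)}$, by (F2). Their relative entropy is thus at least $\ell(z)\log4\ge\ell(z)$. By data processing,

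$$
\mathbb E\,\ell(Z_\theta)\le I(Z';Z_\theta)\le2n\eta .
$$

Since $Z'-Z=(Z'-Z_\theta)/(1-\theta)$, the conditional second-moment matrix of $Z'-Z$ given $Z_\theta$ dominates $\Sigma(Z_\theta)$. Hence

$$
\frac n\eta\ge\varphi''(\theta)\ge\mathbb E\operatorname{tr}\big(\nabla^2V(Z_\theta)\Sigma(Z_\theta)\big)\ge c_0\,\mathbb E\big[\Delta V(Z_\theta)-\eta^{-2}\ell(Z_\theta)\big].
$$

So $\mathbb E\Delta V(Z_\theta)\le Cn/\eta$. Integrating by parts in $Z$,

$$
\mathbb E\langle\nabla V(Z),\nabla V(Z_\theta)\rangle=(1-\theta)\,\mathbb E\Delta V(Z_\theta)\le Cn/\eta .
$$

The bounds on $\nabla^2V$ also give

$$
\eta^2\,\mathbb E|\nabla V(Z_\theta)-\nabla V(Z)|^2\le\mathbb E\langle\nabla V(Z_\theta)-\nabla V(Z),Z_\theta-Z\rangle=\theta\big(\varphi'(\theta)-\varphi'(0)\big)\le\eta n .
$$

Combining the last two displays with $|x|^2\le|x-y|^2+2\langle x,y\rangle$ gives $J\le Cn/\eta$. ∎

We need a version for general covariance. If $X$ is log-concave with covariance eigenvalues $\lambda_i>0$, then

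$$
h(X+\eta N)-h(X)\le Cn\eta+\tfrac12\sum_i\log^+(c_0/\lambda_i).\tag{7}
$$

To see this, whiten $X$ to $X'$, so that the noise variances become $\eta^2/\lambda_i$. Raising them to $\eta^2/\min\{\lambda_i,c_0\}$ can only increase the entropy. Write this larger noise as an independent Gaussian sum $N_1+N_2$, where $N_1$ has covariance $(\eta^2/c_0)I$. Lemma 4 bounds the effect of $N_1$. The further effect of $N_2$ is $I(N_2;X'+N_1+N_2)\le I(N_2;N_1+N_2)$, which is the last term of (7).

### E. Proof of Lemma 5

Let $m_0,m_1$ be the means of $P_0,P_1$. Replacing $G(x,\theta)$ by $G(x+(1-\theta)m_0+\theta m_1,\theta)$, and translating $A$ and $B$, we may assume that both means vanish.

The function $w(\theta)=\int G(x,\theta)\,dx$ is log-concave, with $w(0)=w(1)=1$ and $w(1/2)\le e^k$. Hence $1\le w\le e^{2k}$. Following the approach of Eldan and Klartag to Brunn–Minkowski stability [18], [19], let $\bar P$ have the log-concave density

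$$
\bar f(x)=\int_0^1G(x,\theta)\,d\theta\Big/\int_0^1w(\theta)\,d\theta .
$$

After a linear change of variables, $\bar P$ has identity covariance.

*Step 1: $P_0$ has few thin directions.* Let $\lambda_1,\dots,\lambda_\ell$ be the covariance eigenvalues of $P_0$ below $c_0$, and suppose $\ell\ge1$. In this step only, replace $G$ and $\bar f$ by their marginals, in the variable $x$, on the corresponding $\ell$-dimensional eigenspace. Let $f_j=G(\cdot,j)$ have entropy $h_j$.

Jensen's inequality gives $f_j(0)\ge e^{-h_j}$ and $\int\sqrt{f_1}\ge e^{h_1/2}$. Therefore

$$
e^k\ge\int\sqrt{f_0(0)f_1(2x)}\,dx\ge2^{-\ell}e^{(h_1-h_0)/2}.
$$

It follows that $G(0,\theta)\ge e^{-\max\{h_0,h_1\}}\ge4^{-\ell}e^{-h_0-2k}$ for every $\theta$. By (F2),

$$
C_0^\ell\ge\bar f(0)\ge4^{-\ell}e^{-h_0-4k}.
$$

Since $h_0\le\frac12\sum_{i\le\ell}\log(2\pi e\lambda_i)$, we obtain $\frac12\sum_{i\le\ell}\log(c_0/\lambda_i)\le4k$. This is trivial if $\ell=0$. Returning to $\mathbb R^n$, (7) shows that $X\sim P_0$ satisfies

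$$
h(X+\eta N)-h(X)\le Cn\eta+4k.\tag{8}
$$

*Step 2: sets in the two slices are close.* We claim that there is a universal $C_2$ such that

$$
P_0(A')\ge\tfrac12e^{-k},\quad P_1(B')\ge\tfrac12e^{-k}\quad\Longrightarrow\quad\operatorname{dist}(A',B')<C_2k.\tag{9}
$$

Let $\nu_0=P_0(\cdot|A')$ and $\nu_1=P_1(\cdot|B')$, and interpolate them as in (F5). By log-concavity of $G$, the density of $X_\theta$ is at most $2e^kG(\cdot,\theta)$.

Let $\nu$ and $\nu'$ be the laws of $X_\Theta$ for an independent $\Theta$, uniform on $[0,1/2]$ and on $[1/2,1]$ respectively. Both are bounded by $4e^{3k}\bar P$. Each of $W_2(\nu_0,\nu)$ and $W_2(\nu',\nu_1)$ is at most $W_2(\nu_0,\nu_1)/\sqrt{12}$. The triangle inequality therefore gives

$$
\operatorname{dist}(A',B')\le W_2(\nu_0,\nu_1)\le3W_2(\nu,\nu').
$$

By Kantorovich duality, $W_2(\nu,\nu')^2$ is the supremum of $\int\psi\,d\nu'-\int\varphi\,d\nu$ over bounded continuous functions with $\psi(y)-\varphi(x)\le|x-y|^2$. For such a pair put $\chi(z)=\inf_x\{\varphi(x)+2|x-z|^2\}$. For all $x,y,z$,

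$$
\psi(y)\le\chi(z)+2|y-z|^2,\qquad\varphi(x)\ge\chi(z)-2|x-z|^2 .
$$

If $\chi_0$ is a median of $\chi$ under $\bar P$, then

$$
\psi(y)-\varphi(x)\le2\operatorname{dist}(y,\{\chi\le\chi_0\})^2+2\operatorname{dist}(x,\{\chi\ge\chi_0\})^2 .
$$

By (F3), under $\nu$ or $\nu'$ each of these distances exceeds $t$ with probability at most $Ce^{3k-ct}$. Their second moments are thus at most $Ck^2$. This proves (9).

*Step 3: local density.* Define $A_*$ as in Lemma 2. We claim that $P_0(A\setminus A_*)\le e^{-k}/2$ if $L=C(n\eta+\sqrt{nk}+k)$ with $C$ large enough.

Let $X\sim P_0$ have density $f_0$, and let $Z=X+\eta N/\sqrt2$ have density $f_Z$. With $t$ the deviation in (F4), put

$$
T_1=\{f_0\le e^{-h(X)+t}\},\qquad T_2=\{f_Z\ge e^{-h(Z)-t}\}.
$$

The volume of $T_2$ is at most $e^{h(Z)+t}$. We apply (F4) with $k+1$ in place of $k$, so that the events $X\notin T_1$ and $Z\notin T_2$ each have probability at most $e^{-k}/8$.

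Suppose that $P_0(A\setminus A_*)>e^{-k}/2$, and let $q=f_0\,1_{(A\setminus A_*)\cap T_1}$. Then $\int_{T_2}q*\phi_{\eta/\sqrt2}\ge e^{-k}/4$. Where $q>0$, we have

$$
q*\phi_\eta\le e^{-h(X)+t}u_A\le e^{-h(X)+t-L}.
$$

The Cauchy–Schwarz inequality gives

$$
\frac{e^{-2k}}{16}\le\operatorname{vol}(T_2)\int(q*\phi_{\eta/\sqrt2})^2=\operatorname{vol}(T_2)\int q\,(q*\phi_\eta)\le e^{h(Z)-h(X)+2t-L}.
$$

By (8), this is impossible for the stated $L$.

*Step 4: conclusion.* Put $r=C_2k$. By Step 3, $P_0(A_*)\ge e^{-k}/2$. By (9), $P_1(B\setminus A_*^r)<e^{-k}/2$, so $P_1(B\cap A_*^r)\ge e^{-k}/2$. Lemma 2 now gives

$$
-\log\sup_vP_1\big(B\cap(A+v)\big)\le C\big(n\eta+k^2\eta^{-2}+\sqrt{nk}+k\big).
$$

Choose $\eta=(k^2/n)^{1/3}$. ∎

### F. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $f$ be the joint density and $f_S$ the density of $S$. We consider only points $s$ with $f_S(s)>0$. Put

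$$
\delta=1-\epsilon',\qquad k=\log\frac8{\epsilon\delta},\qquad M=M^*(D,\epsilon').
$$

Let $A$ be the success set of an $(M,D,\epsilon')$-code, and let $B$ be any measurable set of probability greater than $\epsilon$. The sets

$$
\mathcal S_A=\{s:\mu_s(A_s)\ge\delta/2\},\qquad\mathcal S_B=\{s:\mu_s(B_s)\ge\epsilon/2\}
$$

have probabilities at least $\delta/2$ and $\epsilon/2$. Define

$$
\mathcal S_0=\Big\{s\in\mathcal S_B:\ \sup_y\mu_s\big(B_s\cap(y+K)\big)<e^{-C_1\omega(k)}/M\Big\}.
$$

For $s_0\in\mathcal S_A$ and $s_1\in\mathcal S_0$, consider the log-concave function

$$
G(x,\theta)=\frac{f\big(x,(1-\theta)s_0+\theta s_1\big)}{f_S(s_0)^{1-\theta}f_S(s_1)^\theta}.
$$

The set $A_{s_0}$ is a union of $M$ translates of $K$. So the conclusion of Lemma 5 fails for $A_{s_0}$ and $B_{s_1}$. The only hypothesis that can fail is the one at $\theta=1/2$, which means that

$$
f_S\Big(\frac{s_0+s_1}2\Big)>e^k\sqrt{f_S(s_0)f_S(s_1)} .
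$$

Apply (F1) to $f_S1_{\mathcal S_A}$, $f_S1_{\mathcal S_0}$ and $e^{-k}f_S$. This gives

$$
\Pr[S\in\mathcal S_A]\,\Pr[S\in\mathcal S_0]\le e^{-2k},
$$

and hence $\Pr[S\in\mathcal S_0]\le\epsilon/4$. (If $m=0$, the set $\mathcal S_0$ is empty.) Thus Lemma 1 applies with $\beta=\epsilon e^{-C_1\omega(k)}/(4M)$, and

$$
\Gamma(\epsilon,\epsilon')\le C_1\omega(k)+\log(8/\epsilon)\le(C_1+1)\,\omega(k).\qquad∎
$$

*Corollary 1.* Let $R_0=\log M^*(D,1/2)$. By Theorem 2, it suffices to show $|R_\infty(D)-R_0|\le Cn^{2/3}$.

For each integer $j\ge1$, take a code with error probability at most $e^{-j}$ and log-size at most $R_0+C\omega(j)$. Let $J$ be the first $j$ whose code succeeds, and let $Y$ be the output of that code. Since $\Pr[J>j]\le e^{-j}$, the distortion constraint holds almost surely, and

$$
R_\infty(D)\le I(X;Y|S)\le H(J)+R_0+C\,\mathbb E\omega(J)\le R_0+Cn^{2/3}.
$$

Conversely, let $Y$ be admissible in Definition 3, with finite $I(X;Y|S)$ and conditional information density $\imath$. For $t\ge0$, a change of measure gives

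$$
P_{Y|S=s}(x-K)\ge e^{-t}\Pr[\imath\le t\mid X=x,S=s].
$$

Draw $\lceil e^t\rceil$ codewords from $P_{Y|S}$, as measurable functions of $S$ and of independent random seeds. Since $1-e^{-p}\ge p/2$ on $[0,1]$, some choice of the seeds gives success probability at least $\frac12\Pr[\imath\le t]$.

By Theorem 2, $\Pr[\imath\le t]\ge e^{-j}$ therefore forces $R_0\le t+C\omega(j)$. Hence $\Pr[\imath_+<R_0-C\omega(j)]\le e^{-j}$ for every $j\ge1$. Summing over $j$ gives $\mathbb E\,\imath_+\ge R_0-Cn^{2/3}$. Finally, $\Pr[\imath\le-t]\le e^{-t}$ implies $\mathbb E\,\imath_-\le1$. ∎

### G. Proof of Theorem 3

The polytope is a Gaussian analogue of Ball's convex body with large shadows in every direction [26]. We use three classical facts.

- Anderson's inequality [27]: $\gamma(E+v)\le\gamma(E)$ for symmetric convex $E$.
- Šidák's inequality [27]: the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
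- Kashin's theorem [28]: there are unit vectors $e_1,\dots,e_{2n}\in\mathbb R^n$ with $\sum_i|\langle e_i,v\rangle|\ge c\sqrt n\,|v|$ for all $v$.

*Step 1: the source.* For $b\in[0,\infty)^{2n}$, let $T(b)=\{x:|\langle e_i,x\rangle|\le b_i\text{ for all }i\}$. Choose $b$ to maximize $\gamma(T(b))\exp(-\sum_ib_i)$. A maximizer exists because this function is continuous and vanishes at infinity. Put $T=T(b)$ and $\mu=\gamma(\cdot|T)$. Comparison with $b=(1,\dots,1)$ and Šidák's inequality give $\gamma(T)\ge e^{-3n}$.

The set $T\cap(T+v)$ is either empty or equal to $v/2+T(b')$, where $b_i'=b_i-|\langle e_i,v\rangle|/2\ge0$. Anderson's inequality and the maximality of $b$ give

$$
\mu(T+v)\le\frac{\gamma(T(b'))}{\gamma(T)}\le\exp\Big\{-\frac12\sum_i|\langle e_i,v\rangle|\Big\}\le e^{-c\sqrt n\,|v|}.\tag{10}
$$

Anderson's inequality also shows that $X\sim\mu$ satisfies

$$
\mathbb Ee^{\langle v,X\rangle}=e^{|v|^2/2}\,\frac{\gamma(T-v)}{\gamma(T)}\le e^{|v|^2/2}.\tag{11}
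$$

*Step 2: a quadratic form that fluctuates.* Put $\zeta=(\epsilon'-\epsilon)/2$. Let $X,X'$ be independent with law $\mu$. The density of $\mu$ is at most $e^{3n}$, so a volume bound gives

$$
\Pr\big[\min\{|X+X'|,|X-X'|\}<c\sqrt n\big]\le2e^{-n}.
$$

Let $\Lambda$ be an independent $n\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, and set $q(x)=4|x|^2+\langle\Lambda x,x\rangle$. Given $X$ and $X'$, the difference $q(X)-q(X')$ is Gaussian with variance

$$
\frac1n\big\|XX^{\mathsf T}-X'X'^{\mathsf T}\big\|_{\rm HS}^2\ge\frac{|X+X'|^2\,|X-X'|^2}{2n}.
$$

Hence $\Pr[|q(X)-q(X')|\le t\sqrt n]\le Ct+2e^{-n}$ for every $t>0$. Also, $\|\Lambda\|_{\rm op}\le3$ with probability tending to one.

Take $t$ to be a small universal multiple of $\zeta^2$. For large $n$ we can then fix $\Lambda$ so that $q(x)=\langle Hx,x\rangle$ with $I\preceq H\preceq7I$, and

$$
\Pr\big[|q(X)-q(X')|\le t\sqrt n\big]\le\zeta^2 .
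$$

In particular, $q(X)$ lies in any given interval of length $t\sqrt n$ with probability at most $\zeta$.

*Step 3: the norm.* Choose $r$ with $\mu(q\le r)=1-\epsilon'$. Let $d$ be the norm whose unit ball is the symmetric convex body $K=T\cap\{q\le r\}$. The single codeword $0$ shows that $M^*(1,\epsilon')=1$.

The set $B=\{q>r+t\sqrt n\}$ has $\mu(B)\ge\epsilon'-\zeta=\epsilon+\zeta$. A code with error probability $\epsilon$ must therefore cover measure at least $\zeta$ from $B$.

If $x\in B\cap(K+v)$, then $q(x-v)\le r$. This forces $v\ne0$ and $2\langle x,Hv\rangle\ge t\sqrt n$. By (10) and (11),

$$
\mu\big(B\cap(K+v)\big)\le\exp\Big\{-\max\Big(c\sqrt n\,|v|,\ \frac{t^2n}{392\,|v|^2}\Big)\Big\}.
$$

Use the first term when $|v|\ge n^{1/6}$ and the second otherwise. Every codeword then covers at most $\exp(-2\kappa n^{2/3})$ from $B$, where $2\kappa=\min\{c,t^2/392\}$. Thus

$$
M^*(1,\epsilon)\ge\zeta\exp(2\kappa n^{2/3})\ge\exp(\kappa n^{2/3})
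$$

for all large $n$. ∎
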